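# How Many Snapshots Does Retraining Need? Tight Memory Bounds in Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Performative prediction studies models whose deployment changes the data on which they are later trained. Affine Risk Minimizers (ARM) retrain on affine combinations of past datasets, or snapshots, in order to tolerate stronger feedback than ordinary retraining can. We determine how far this idea goes with $n$ snapshots when the feedback is self-negating and has strength $\rho$.

For the $n$ most recent snapshots, we find the exact optimal rate on symmetric linear instances, over all signed and adaptive weights. Convergence is possible below a threshold $\rho_n\sim2.277n^2$ and impossible above it. A learner that chooses which snapshots to keep does exponentially better: an explicit schedule reaches $2^n-1$, even for nonlinear gradient responses.

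Our main result is a lower bound for every rule that stores $n$ snapshots. Any such rule that makes progress must amplify sampling noise by $\exp(\Omega_n(\rho^{1/(2n-2)}))$, and this exponent is tight. As a consequence, $\Theta(\log\rho/\log\log\rho)$ snapshots are necessary and sufficient for polynomial amplification on symmetric linear instances.

## 1 Introduction

Predictions that guide decisions often undermine themselves. A road that is forecast to be clear attracts traffic, and a firm that predicts high demand raises its prices and loses customers. When this feedback is strong, a model retrained on its latest data overcorrects and never settles.

Perdomo et al. (2020) formalized this loop as *Repeated Risk Minimization* (RRM) and proved that it converges when a feedback strength $\rho$ is below one. Khorsandi et al. (2025) proposed *Affine Risk Minimizers* (ARM), which also train on earlier snapshots. Their experiments show that longer windows damp the oscillations, at a cost in time and memory. Their lower bounds do not depend on the number of snapshots, and they leave sampling noise for future work.

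This paper asks how much feedback $n$ snapshots can absorb. The table summarizes the answer on the symmetric linear instances defined in Section 3.

| Snapshots | Weights | Tolerated $\rho$ | $n=2$ | $n=20$ |
|---|---|---|---|---|
| Last $n$ | Equal (known) | $n$ | 2 | 20 |
| Last $n$ | Best constant (known) | $\cot^2\frac{\pi}{2n+2}$ | 3 | 178 |
| Last $n$ | Arbitrary (Theorem 1) | exactly $\rho_n\sim2.277n^2$ | 8 | 910 |
| Chosen $n$ | Fixed per slot (Theorem 2) | $2^n-1$ | 3 | 1,048,575 |
| Chosen $n$ | Arbitrary, noise gain $K$ (Theorems 3, 4) | $\Theta_n((\log K)^{2n-2})$ | | |

**Contributions.** ① We give the exact convergence rate and threshold of ARM with a sliding window. ② We construct an ARM with geometrically spaced snapshots whose threshold is exponential in $n$. ③ We prove a **finite-sample lower bound** for all ARMs with memory $n$, whatever their weights and eviction rule. ④ We match this bound with an explicit algorithm. ⑤ We extend convergence to general smooth losses. There, three exact snapshots suffice for every $\rho$, so the memory lower bound has to involve sampling noise.

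## 2 Related Work

Finding a stable point is PPAD-hard in general once $\rho$ slightly exceeds one (Anagnostides et al., 2026). One can avoid this barrier by randomizing over models (Farina and Perdomo, 2026) or by assuming monotonicity, which also underlies the multiplayer analysis of Narang et al. (2023). We take the second route. The closest work is Khorsandi et al. (2025), who prove a lower bound of order $(\rho/2)^t$ for ARM with unlimited memory.[^1] To our knowledge, no earlier bound for ARM relates memory to sample size.

For the quadratic loss, a sliding window with *constant* weights is a form of delayed feedback control. Equal weights stabilize multipliers in $(-n,1)$ (Dmitrishin et al., 2015). The best constant weights reach $-\cot^2\frac{\pi}{2n+2}$ (Dmitrishin and Khamitova, 2013; Dmitrishin et al., 2014). Time-varying gains are known to help (Schuster and Stemmler, 1997). Theorem 1 finds their exact limit for windows by a reduction to *incomplete polynomials*. The extremal theory of these polynomials, including the role of Jacobi polynomials, is classical (Lorentz, 1977; Saff and Varga, 1979).

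Our storage schedules borrow the hierarchy used in checkpointing (Bennett, 1989; Griewank, 1992). Our noise gain is analogous to internal error amplification in Runge–Kutta methods, where it is known that low-storage evaluation of Chebyshev polynomials can be unstable (van der Houwen and Sommeijer, 1980; Ketcheson et al., 2013). That literature analyzes particular schemes, whereas Theorem 3 covers every ARM with a given memory.

[^1]: They also state a two-snapshot threshold of $2/\sqrt3$ under $\chi^2$ sensitivity, which we do not use. Its derivation bounds $\|f_{\theta^t}-f_{\theta^{t-n}}\|^2$ by $nm_t^2$, whereas the triangle inequality gives $n^2m_t^2$. With the latter bound, that argument yields the threshold $1$.

## 3 Performative Stability and ARM with Limited Memory

A model $\theta\in\mathbb R^d$ induces a distribution $D(\theta)$. Write $\mathcal R(\theta,a)=\mathbb E_{z\sim D(a)}\ell(z,\theta)$. A point $\theta_{PS}$ is *performatively stable* if it minimizes $\mathcal R(\cdot,\theta_{PS})$.

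**Assumption 1** (Perdomo et al., 2020). *The map $D$ is $\epsilon$-Lipschitz in $\mathcal W_1$, the loss is $\gamma$-strongly convex in $\theta$, and $\nabla_\theta\ell$ is $\beta$-Lipschitz in $z$. We set $\rho=\epsilon\beta/\gamma$.*

**Assumption 2** (Self-negation). *For all $\theta,\theta'$,*
$$\mathcal R(\theta,\theta)+\mathcal R(\theta',\theta')\ge\mathcal R(\theta,\theta')+\mathcal R(\theta',\theta).$$

Thus two models do no better in total on their own data than on each other's. This is the analogue of the monotonicity condition of Lasry and Lions (2007).

Deploying $\theta^i$ produces a snapshot $\hat D_i$. It is either $D(\theta^i)$ itself, which we call *exact*, or the empirical distribution of $N$ independent samples. An ARM holds a set $S_t$ of snapshots and computes
$$\theta^{t+1}=\arg\min_\theta\sum_{i\in S_t}\alpha_i^{(t)}\,\mathbb E_{z\sim\hat D_i}\ell(z,\theta),\qquad\sum_{i\in S_t}\alpha_i^{(t)}=1 .$$
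Discarded data is lost, so $S_0=\{0\}$ and $S_t\subseteq S_{t-1}\cup\{t\}$. The ARM has **memory $n$** if $|S_t|\le n$ for all $t$. It has **window $n$** if $S_t\subseteq\{t-n+1,\dots,t\}$ for all $t$. In our lower bounds, the weights may be negative. Both the weights and the sets may be chosen with full knowledge of the instance and of all samples.

Until Section 7 we use the loss $\ell(z,\theta)=\frac\gamma2\|\theta-\frac\beta\gamma z\|^2$ from the lower bounds of Khorsandi et al. With the *response* $g(\theta)=\frac\beta\gamma\mathbb E_{D(\theta)}z$, the update becomes
$$\theta^{t+1}=\sum_{i\in S_t}\alpha_i^{(t)}y_i,\qquad y_i=g(\theta^i)+\xi_i,\tag{1}$$
where $\xi_i$ is the sampling error. Assumption 1 makes $g$ a $\rho$-Lipschitz map. Assumption 2 says that $\langle g(\theta)-g(\theta'),\theta-\theta'\rangle\le0$. A firm in their ride-share experiment faces such a problem if its rival's prices are fixed and its elasticity matrix is negative semidefinite.

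A **symmetric linear instance** is one in which
$$\tfrac\beta\gamma z=\theta_{PS}+J(\theta-\theta_{PS})+\zeta,\qquad J=J^\top,\quad-\rho I\preceq J\preceq0,$$
and $\zeta$ is a centered Gaussian with $\mathbb E\|\zeta\|^2\le1$. These instances satisfy both assumptions.

Some condition like Assumption 2 is needed for history to help when $\rho>1$. Take instead the shift $Je_k=\rho e_{k+1}$, in the style of Nesterov (2004), with $\theta^0-\theta_{PS}=e_1$ and exact snapshots. For $1\le t<d$, every ARM has $\theta^t-\theta_{PS}=\sum_{k=1}^tc_k\rho^ke_{k+1}$ with $\sum_kc_k=1$. By Cauchy–Schwarz, its error is at least $\sqrt{\rho^2-1}$.

## 4 Exact Rates for Sliding Windows

For $n\ge2$ and $\rho>0$, define
$$\Gamma_n(\rho)=\frac{n-s}{n+s}\left(\frac{s+1}{s-1}\right)^{1/n},\qquad s=\sqrt{\frac{n^2+\rho}{1+\rho}}.$$

**Theorem 1** (Tight rate for window $n$). *Suppose that snapshots are exact.*

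*(a) For every $T$, there is a symmetric linear instance and an initialization on which every ARM with window $n$ satisfies*
$$\|\theta^t-\theta_{PS}\|\ge\Gamma_n(\rho)^t\,e^{-o(t)}\,\|\theta^0-\theta_{PS}\|>0\qquad(t\le T).$$
*The $o(t)$ term does not depend on $T$ or on the algorithm.*

*(b) For every $\Gamma'>\Gamma_n(\rho)$, some ARM with window $n$ and periodic nonnegative weights has error $O(\Gamma'^{\,t})\|\theta^0-\theta_{PS}\|$ on all symmetric linear instances.*

The function $\Gamma_n$ increases from $0$ to $\infty$, so the threshold $\rho_n$ is the unique solution of $\Gamma_n(\rho_n)=1$. In particular,
$$\rho_2=8,\qquad\rho_3=9+6\sqrt3,\qquad\rho_n\sim\frac{n^2}{s_*^2-1}\approx2.277\,n^2,$$
where $s_*>0$ solves $s_*\tanh s_*=1$. A sliding window must therefore hold about $0.663\sqrt\rho$ snapshots, however it is weighted. The proof is in Appendix B.

## 5 Choosing Which Snapshots to Keep: Odometer ARM

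A window spends its whole memory on one time scale. We instead keep one snapshot per scale, much like keeping the data from today, from the start of this week, and from the start of this month.

Fix an integer $b\ge2$ and positive weights $w_1,\dots,w_n$ that sum to one. Let $[t]_k=b^{k-1}\lfloor t/b^{k-1}\rfloor$. *Odometer ARM* trains on
$$\sum_{k=1}^nw_k\hat D_{[t]_k}.$$
Since $[t]_k\in\{t,[t-1]_k\}$, this is an ARM with memory $n$.

**Theorem 2** (Odometer ARM convergence). *Let Assumptions 1 and 2 hold for the quadratic loss. The response $g$ may be nonlinear and the initialization is arbitrary.*

*(a) If $\rho<\cot(\pi/2^{n+1})$, there are $b$ and $w$, depending only on $n$ and $\rho$, for which Odometer ARM with exact snapshots converges linearly. If $g$ is a gradient field, it suffices that $\rho<2^n-1$, with $w_k=2^{k-1}/(2^n-1)$.*

*(b) Let $\rho\ge1$ and $\mathbb E\|\xi_t\|^2\le\sigma^2$. With $b=2$, $n=1+\lceil\log_{6/5}(5\rho)\rceil$ and suitable weights, we have $2^n=O(\rho^4)$ and*
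$$\big(\mathbb E\|\theta^{t+1}-\theta_{PS}\|^2\big)^{1/2}\le12\rho^2\,4^{-\lfloor t/2^n\rfloor}\|\theta^0-\theta_{PS}\|+O(\rho^4)\,\sigma .$$

**Proof Sketch.** Suppose that the fast slots have total weight $s$. Once they have equilibrated, the slower slots see a response that is only $1/s$-Lipschitz, whatever $\rho$ is. The next slot can then carry weight close to $s$, so each slot nearly doubles the weight under control. Appendix C gives the details. $\square$

Thus $O(\log\rho)$ snapshots suffice, with polynomially many rounds and samples. The next section shows that little more can be saved.

## 6 Lower Bounds for ARM with Limited Memory

Every iterate is deployed on a real population, so we track the largest error along the run as well as the final error.

**Theorem 3** (Memory lower bound). *Let $n\ge2$, $\rho\ge2$ and $T\ge1$. There is a symmetric linear instance with $\|\theta^0-\theta_{PS}\|=1$ such that the following holds for each sample size $N$, with probability at least $0.99$. Every ARM with memory $n$ satisfies*
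$$\min_{1\le t\le T}\|\theta^t-\theta_{PS}\|\ge2\qquad\text{or}\qquad\max_{t\le T}\|\theta^t-\theta_{PS}\|\ge\frac1{4\rho\sqrt{nN}}\exp\left(\frac{\rho^{1/(2n-2)}}{31\,n^{3/2}}\right).$$

The bound does not weaken with $T$, so extra deployments cannot replace memory or samples.

**Proof Sketch.** The effect of snapshot $j$ on model $t$ is a polynomial in $J$. We design the noise so that small errors force all these polynomials to be bounded, on average, on $[-\rho,0]$. We then cut the run each time the memory has been completely replaced. Between cuts, one slot is frozen and the algorithm effectively has memory $n-1$. Each cut contributes a zero at the origin.

A harmonic measure estimate turns these facts into a bound on a complex disc. The radius of the disc shrinks by a factor of roughly $\log^2(\text{noise gain})$ per slot. If the last disc still contains $1$, then the constraint $\sum_i\alpha_i^{(t)}=1$ forces the initial error to double. Appendix D gives the details. $\square$

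### 6.1 Tightness Analysis

**Theorem 4** (Matching upper bound). *Let $n\ge2$ and $\rho\ge2$. Take either*

- *(i) $m=\lceil(2\rho)^{1/(2n-2)}\rceil$ and $K=6^{m(n-1)}$, or*
- *(ii) $m=\lceil(2\rho)^{1/(n-1)}\rceil$ and $K=\rho\,2^mm^{n-1}$.*

*There is an ARM with memory $n$ and nonnegative weights, which repeats with period $P=m^{n-1}$, such that on every symmetric linear instance*
$$\big(\mathbb E\|\theta^{t+1}-\theta_{PS}\|^2\big)^{1/2}\le\rho K\,2^{-\lfloor t/P\rfloor}\|\theta^0-\theta_{PS}\|+\frac{(n+1)K^2}{\sqrt N}.$$

To compare the two bounds, consider an ARM with sample size $N$ and a fixed horizon $T$. We say that it *succeeds within radius $R$* if, on every symmetric linear instance with initial error $1$, with probability at least $1/2$ all its errors are at most $R$ and its final error is at most $1/2$. Let $\mathcal C_n(\rho)$ be the infimum of $R\sqrt N$ over successful ARMs with memory $n$.

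**Corollary 1** (Memory–sample trade-off). *As $\rho\to\infty$:*

*(a) For each fixed $n\ge2$, $\log\mathcal C_n(\rho)=\Theta(\rho^{1/(2n-2)})$.*

*(b) For each sufficiently large constant $c$, the least $n\ge2$ with $\mathcal C_n(\rho)\le\rho^c$ is $\Theta(\log\rho/\log\log\rho)$.*

Two snapshots therefore cost $e^{\Theta(\sqrt\rho)}$, and three cost $e^{\Theta(\rho^{1/4})}$. The theorem and the corollary are proved in Appendix E.

## 7 General Losses

One extra snapshot removes the restriction to quadratic losses. The learner keeps $D(\theta^0)$ and lowers its weight slowly from one to zero. We call this a *warm-up*.

**Theorem 5** (Convergence for smooth problems). *Let Assumptions 1 and 2 hold, let snapshots be exact, and suppose that $F(\theta,a)=\nabla_\theta\mathcal R(\theta,a)$ is continuously differentiable. After a sufficiently slow warm-up, each of the following converges linearly to the unique stable point:*

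*(a) Odometer ARM with total memory $n+1$, if $\rho<\cot(\pi/2^{n+1})$;*

*(b) an ARM with memory $3$ and nonnegative weights, for any $\rho$.*

The proof is in Appendix F. Part (b) shows that the need for growing memory is statistical.

## 8 Conclusion

Under self-negating feedback, the value of old data depends mostly on which data is kept. On symmetric linear instances, a sliding window needs $\Theta(\sqrt\rho)$ snapshots, with an explicit constant. Free choice of snapshots lowers this to $\Theta(\log\rho/\log\log\rho)$ at polynomial cost, and no ARM does better. For nonlinear responses, $O(\log\rho)$ snapshots suffice.

## References

- I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.
- C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.
- D. Dmitrishin, A. Khamitova. Extremal trigonometric polynomials and the problem of optimal stabilization of chaos. arXiv:1303.6321, 2013.
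- D. Dmitrishin, A. Khamitova, A. Korenovskyi, A. Stokolos. Fejér and Suffridge polynomials in the delayed feedback control theory. arXiv:1408.0163, 2014.
- D. Dmitrishin, P. Hagelstein, A. Khamitova, A. Stokolos. On the stability of cycles by delayed feedback control. arXiv:1501.04573, 2015.
- G. Farina, J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.
- A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1992.
- P. J. van der Houwen, B. P. Sommeijer. On the internal stability of explicit, $m$-stage Runge–Kutta methods for large $m$-values. *ZAMM*, 1980.
- D. I. Ketcheson, L. Lóczi, M. Parsani. Propagation of internal errors in explicit Runge–Kutta methods and internal stability of SSP and extrapolation methods. arXiv:1309.1317, 2013.
- P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien, G. Gidel. Tight lower bounds and improved convergence in performative prediction. *NeurIPS*, 2025. arXiv:2412.03671.
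- J.-M. Lasry, P.-L. Lions. Mean field games. *Japan. J. Math.*, 2007.
- G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, 1977.
- A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, L. Ratliff. Multiplayer performative prediction: learning in decision-dependent games. *JMLR*, 2023.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
- E. B. Saff, R. S. Varga. The sharpness of Lorentz's theorem on incomplete polynomials. *Trans. AMS*, 1979.
- H. G. Schuster, M. B. Stemmler. Control of chaos by oscillating feedback. *Phys. Rev. E*, 1997.
- G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

## A Auxiliary Lemmas and Technical Results

On linear instances we translate so that $\theta_{PS}=0$. We write $\|f\|_\mu$ for the $L^2(\mu)$ norm of a function, and $\|X\|_*=(\mathbb E\|X\|^2)^{1/2}$ for a random vector.

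Fix a run of an ARM up to time $T$. Draw an edge $i\to t$ of weight $A_{ti}=\alpha_i^{(t-1)}$ whenever $i\in S_{t-1}$, and set $A_{ti}=0$ otherwise. The matrix $A$ is strictly lower triangular. Define
$$G(\lambda)=(I-\lambda A)^{-1}=\sum_{k\ge0}\lambda^kA^k,\qquad p_t=G_{t0}.$$
The coefficient of $\lambda^k$ in $G_{tj}$ is the total weight of the paths of length $k$ from $j$ to $t$.

**Lemma 1** (Transfer polynomials). *For $j<t$, $Q_{tj}=G_{tj}/\lambda$ is a polynomial. Moreover $p_t(1)=1$, and on a linear instance*
$$\theta^t=p_t(J)\theta^0+\sum_{j<t}Q_{tj}(J)\xi_j .$$

**Proof:** We have $G_{jj}=1$ and
$$G_{tj}=\lambda\sum_{i\ge j}A_{ti}G_{ij}\qquad(j<t).\tag{2}$$
The claims follow by induction on $t$, using (1) and $\sum_iA_{ti}=1$ for $t\ge1$. $\square$

**Lemma 2** (Realizing a spectral measure). *Let $\mu$ be a probability measure on $[-\rho,0]$. There are a Euclidean space $V_\mu$ of dimension at most $T+1$, a unit vector $v_\mu$, and a symmetric $J_\mu$ with spectrum in $[-\rho,0]$, such that $\|f(J_\mu)v_\mu\|=\|f\|_\mu$ for all polynomials $f$ of degree at most $T$.*

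**Proof:** Let $V_\mu\subseteq L^2(\mu)$ consist of the polynomials of degree at most $T$, and let $v_\mu=1$. Let $J_\mu$ be multiplication by $\lambda$ followed by orthogonal projection onto $V_\mu$. Then $J_\mu^kv_\mu=\lambda^k$ for $k\le T$. $\square$

For $r'>0$, let $\mu[r']$ be the law of $-\min\{\rho,\,8r'(1+V^2)\}$, where $V$ is a standard Cauchy variable.

**Lemma 3** (From the negative axis to a disc). *Let $\Lambda\ge1$ and $208\Lambda^2r'\le r\le\rho$. Suppose that a polynomial $f$ is divisible by $\lambda^\nu$ for some $\nu\ge1$, and that $|f(\lambda)|\le e^{(\nu+1)\Lambda}$ for complex $|\lambda|\le r$. Then*
$$|f(\lambda)|\le\tfrac13\big(1+\|f\|_{\mu[r']}\big)\qquad\text{for }|\lambda|\le r'.$$

**Proof:** Put $c=8r'$ and $a=5\Lambda$. Consider the polynomial
$$\Phi(u)=f\big(c(u^2-1)\big)\left(\frac{u+1}{u-1}\right)^\nu$$
on the half-disc $\{\operatorname{Re}u\ge0,\ |u|\le a\}$. There $|c(u^2-1)|\le208\Lambda^2r'\le r$.

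On the arc, $|u+1|/|u-1|\le3/2$, so $\log|\Phi|\le2(\nu+1)\Lambda$. On the diameter, $|\Phi(iv)|=|f(-c(1+v^2))|$. The harmonic measure of the arc is
$$\omega(u)=\frac2\pi\arctan\frac{2a\operatorname{Re}u}{a^2-|u|^2}\le\frac{4|u|}{\pi a}.$$
Let $\Pi_u$ be the Poisson kernel of the right half-plane. Since $\log|\Phi|$ is subharmonic, the maximum principle gives
$$\log|\Phi(u)|\le\int_{-a}^a\log\big(1+|\Phi(iv)|\big)\Pi_u(v)\,dv+2(\nu+1)\Lambda\,\omega(u).\tag{3}$$

Given $|\lambda|\le r'$, take $u=\sqrt{1+\lambda/c}$ with positive real part. Then $|u-1|\le1/8$, and hence $|u-1|/|u+1|\le1/15$. The last term of (3) is at most $\frac9{5\pi}(\nu+1)\le(\nu+1)\log2$.

Harnack's inequality gives $\Pi_u\le\frac{1+1/15}{1-1/15}\Pi_1=\frac87\Pi_1$, and $\Pi_1$ is the standard Cauchy density. Also $c(1+v^2)\le\rho$ for $|v|\le a$. By Jensen's inequality, the integral in (3) is therefore at most $\log(1+\frac87\|f\|_{\mu[r']})$. We conclude that
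$$|f(\lambda)|\le15^{-\nu}2^{\nu+1}\big(1+\tfrac87\|f\|_{\mu[r']}\big)\le\tfrac13\big(1+\|f\|_{\mu[r']}\big).\qquad\square$$

## B Proof of Theorem 1

With window $n$, each edge advances time by at most $n$. Hence $p_t$ has degree at most $t$ and is divisible by $\lambda^\nu$, where $\nu=\lceil t/n\rceil$.

For $\nu\le k\le t$, use the Jacobi polynomials to define
$$L_k(x)=x^\nu P^{(0,2\nu)}_{k-\nu}(2x-1)=\sum_{j=\nu}^k\frac{(-1)^{k-j}\,(k+j)!}{(k-j)!\,(j-\nu)!\,(j+\nu)!}\,x^j .$$
We use three standard facts (Szegő, 1975, Chapters 3–4):

- The $L_k$ form an orthogonal basis of $\operatorname{span}\{x^\nu,\dots,x^t\}$ in $L^2[0,1]$.
- Their squared norms are $1/(2k+1)$.
- The $k-\nu$ nonzero roots of $L_k$ lie in $(0,1)$.

At $x=-1/\rho$, all terms of $L_k$ have the same sign, so $|L_k(-1/\rho)|$ increases with $k$. Put $M_t=|L_t(-1/\rho)|$.

**Growth of $M_t$.** The sum defining $M_t$ is within a factor $t+1$ of its largest term. Write $j=ut/n$ and $\psi(x)=x\log x$. Stirling's formula gives $\frac nt\log M_t\to\max_{1\le u\le n}\Psi(u)$, where
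$$\Psi(u)=\psi(n+u)-\psi(n-u)-\psi(u-1)-\psi(u+1)-u\log\rho .$$
The derivative $\Psi'(u)=\log\frac{n^2-u^2}{\rho(u^2-1)}$ is decreasing and vanishes at $u=s$. At that point,
$$\Psi(s)=n\log\frac{n+s}{n-s}+\log\frac{s-1}{s+1}=-n\log\Gamma_n(\rho).$$
Thus $M_t=\Gamma_n(\rho)^{-t}e^{o(t)}$.

**Lower bound.** Let $\mu$ be uniform on $[-\rho,0]$. Take $J=J_\mu$ and $\theta^0=v_\mu$, so that $\|\theta^t\|=\|p_t\|_\mu$. Expand $p_t(-\rho x)$ in the basis $L_k$ and evaluate at $x=-1/\rho$. By Cauchy–Schwarz,
$$1=p_t(1)\le\|p_t\|_\mu\Big(\sum_{k=\nu}^t(2k+1)L_k(-1/\rho)^2\Big)^{1/2}\le(t+1)M_t\,\|\theta^t\|.$$
This proves (a).

**Upper bound.** Take $t=n\nu$ and $p(\lambda)=L_t(-\lambda/\rho)/L_t(-1/\rho)$. By its Legendre expansion, every polynomial of degree at most $t$ satisfies $\max_{[0,1]}|f|\le(t+1)\|f\|_{L^2[0,1]}$. For large $\nu$, it follows that
$$\max_{[-\rho,0]}|p|\le(t+1)/M_t\le\Gamma'^{\,t}.$$
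Split the $(n-1)\nu$ negative roots of $p$ into $\nu$ equal groups. This gives $p(\lambda)=\prod_{i=1}^\nu\lambda h_i(\lambda)$, where each $h_i$ has degree $n-1$, positive coefficients, and $h_i(1)=1$.

Each factor can be applied in $n$ rounds. Starting from $\theta^\tau$, take $n-1$ RRM steps, so that $y_{\tau+l}=J^{l+1}\theta^\tau$ for $0\le l<n$. Then train on these $n$ snapshots, weighted by the coefficients of $h_i$. The result is $\theta^{\tau+n}=Jh_i(J)\theta^\tau$. Cycling through the factors proves (b).

**Thresholds.** The equation $\Gamma_n=1$ reads $\big(\frac{n+s}{n-s}\big)^n=\frac{s+1}{s-1}$, and $\rho=\frac{n^2-s^2}{s^2-1}$. For $n=2$ it gives $s^2=4/3$, and for $n=3$ it gives $s^2=6\sqrt3-9$. Its left side is at least $e^{2s}$, so $s$ stays bounded as $n\to\infty$. Hence $s$ tends to the root of $e^{2s}=\frac{s+1}{s-1}$ in $(1,\infty)$, which is $s_*$. $\square$

## C Proof of Theorem 2

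**Partial equilibria.** Let $s_k=w_1+\dots+w_k$ and $s_0=0$. The map $\theta\mapsto\theta-s_kg(\theta)$ is continuous and strongly monotone, so it is a bijection. For each $c$, the equation
$$v=g(c+s_kv)$$
therefore has a unique solution $v_k(c)$. Note that $v_0=g$ and $v_n(0)=\theta_{PS}$.

Compare two such solutions, writing $\theta=c+s_kv$ and using $\Delta$ for differences. Then
$$\|\Delta c\|^2=\|\Delta\theta\|^2-2s_k\langle\Delta\theta,\Delta v\rangle+s_k^2\|\Delta v\|^2\ge(\rho^{-2}+s_k^2)\|\Delta v\|^2 .$$
So $v_k$ has Lipschitz constant $\Lambda_k=(\rho^{-2}+s_k^2)^{-1/2}$.

If $g$ is a gradient field, then $-g$ is the gradient of a convex $\rho$-smooth function. This gives $-\langle\Delta\theta,\Delta v\rangle\ge\|\Delta v\|^2/\rho$ (Nesterov, 2004, Theorem 2.1.5), and we may take $\Lambda_k=(\rho^{-1}+s_k)^{-1}$.

Suppose that the parameters satisfy
$$w_k\Lambda_{k-1}\le q\ \text{ for all }k,\qquad\bar q:=q+\eta(1+q)<1,\qquad\bar q^{\,b}\le\eta.\tag{4}$$
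Put $\kappa=1+\bar q+\dots+\bar q^{\,b-1}$. For $0\le k\le n$, define
$$c_k^t=\sum_{l=k+1}^nw_ly_{[t]_l},\qquad v_k^t=v_k(c_k^t).$$
Both are constant on each block $\tau\le t<\tau+b^k$ with $b^k\mid\tau$. By uniqueness, $v_k^t=v_{k-1}(c_k^t+w_kv_k^t)$, while $v_{k-1}^t=v_{k-1}(c_k^t+w_ky_{[t]_k})$. Hence
$$\|v_{k-1}^t-v_k^t\|\le q\,\|y_{[t]_k}-v_k^t\|.\tag{5}$$

**Contraction over a block.** We claim that whenever $b^k\mid\tau$,
$$\|y_{\tau+b^k}-v_k^\tau\|_*\le\eta\|y_\tau-v_k^\tau\|_*+\kappa^k\sigma.\tag{6}$$
For $k=0$ this holds because $y_{\tau+1}=v_0^\tau+\xi_{\tau+1}$. For $k\ge1$, let $\tau_i=\tau+ib^{k-1}$. Apply the claim for $k-1$ at time $\tau_i$, together with (5). For $0\le i<b$ this gives
$$\|y_{\tau_{i+1}}-v_k^\tau\|_*\le\bar q\,\|y_{\tau_i}-v_k^\tau\|_*+\kappa^{k-1}\sigma .$$
Iterating,
$$\|y_{\tau_i}-v_k^\tau\|_*\le\bar q^{\,i}\|y_\tau-v_k^\tau\|_*+\kappa^k\sigma\qquad(0\le i\le b).\tag{7}$$
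The case $i=b$ proves (6).

**All iterates.** Fix $t$. Repeated use of (6) with $k=n$ gives
$$E:=\|y_{[t]_{n+1}}-\theta_{PS}\|_*\le\eta^{\lfloor t/b^n\rfloor}\big(\rho\|\theta^0-\theta_{PS}\|+\sigma\big)+\frac{\kappa^n\sigma}{1-\eta}.$$
Let $\delta_k=\|y_{[t]_k}-v_k^t\|_*$. By (7) and (5), we have $\delta_n\le E+\kappa^n\sigma$, and $\delta_k\le(1+q)\delta_{k+1}+\kappa^k\sigma$ for $k<n$. So $\delta_k\le(1+q)^{n-k}E'$, where $E'=E+\sigma\sum_{l=1}^n\kappa^l$. Using (5) again,
$$\|y_{[t]_k}-\theta_{PS}\|_*\le\delta_k+q\sum_{l>k}\delta_l\le2(1+q)^{n-1}E'.\tag{8}$$
The same bound holds for the convex combination $\theta^{t+1}$.

**Parameters for (a).** The numbers $x_k=\cot(\pi/2^{k+1})$ satisfy $x_0=0$ and $x_k=x_{k-1}+(1+x_{k-1}^2)^{1/2}$. Take $s_k=x_k/x_n$. If $\rho<x_n$, then
$$w_k=(x_n^{-2}+s_{k-1}^2)^{1/2}<1/\Lambda_{k-1}.$$
In the gradient case, the stated weights satisfy $w_k=s_{k-1}+(2^n-1)^{-1}<1/\Lambda_{k-1}$. In both cases we can take $q<1$. Then (4) holds for small $\eta$ and large $b$, and (8) with $\sigma=0$ proves (a).

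**Parameters for (b).** Take $s_k=(5/6)^{n-k}$ for $k\ge1$. Then $w_1\le1/(5\rho)$, and $w_k=s_{k-1}/5$ for $k\ge2$. So (4) holds with $q=1/5$, $\eta=1/4$, $\bar q=1/2$ and $b=2$, which gives $\kappa=3/2$.

We have $(1+q)^{n-1}\le6\rho$. Since $3/2\le(6/5)^3$ and $2\le(6/5)^4$, we also have $\kappa^n=O(\rho^3)$ and $2^n=O(\rho^4)$. Substituting into (8) proves (b). $\square$

## D Proof of Theorem 3

**The instance.** For $1\le k\le n$, let $r_k=\rho^{(n-k)/(n-1)}$ and $\mu_k=\mu[r_k]$. Thus $r_1=\rho$, $r_n=1$, and $\mu_1$ is the point mass at $-\rho$. Let $\bar\mu=\frac1n\sum_k\mu_k$. On the space $V_{\mu_n}\oplus(V_{\bar\mu}\otimes\mathbb R^m)$, set
$$J=J_{\mu_n}\oplus(J_{\bar\mu}\otimes I),\qquad\theta^0=(v_{\mu_n},0),\qquad\zeta=(0,v_{\bar\mu}\otimes Z),\quad Z\sim\mathcal N(0,I/m).$$
The sampling errors are $\xi_j=(0,v_{\bar\mu}\otimes Z_j)/\sqrt N$. Here the $Z_j$ are independent copies of $Z$ and do not depend on the algorithm.

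By the law of large numbers, we can fix $m$ so that the Gram matrix of $Z_0,\dots,Z_{T-1}$ dominates $I/4$ with probability at least $0.99$. On this event, Lemmas 1 and 2 show that for every choice of weights,
$$\|\theta^t\|^2\ge\|p_t\|_{\mu_n}^2+\frac1{4N}\sum_{j<t}\|Q_{tj}\|_{\bar\mu}^2.\tag{9}$$
The rest of the proof is deterministic.

Let $R=\max_{t\le T}\|\theta^t\|\ge1$ and $B=2\rho R\sqrt{nN}\ge4$. By (9),
$$\|G_{tj}\|_{\mu_k}\le B\qquad\text{for all }j\le t\le T\text{ and all }k.\tag{10}$$
Suppose that the second alternative of the theorem fails. This means that $\log(2B)<\rho^{1/(2n-2)}/(31n^{3/2})$. With $\Lambda=(n+1)\log(2B)$, we obtain
$$r_{k-1}/r_k=\rho^{1/(n-1)}\ge961\,n^3\log^2(2B)\ge416\,n\Lambda^2.\tag{11}$$

**The weights are bounded.** Evaluate (2) at $\lambda=-\rho$ and use (10) with $k=1$. This gives
$$\rho|A_{tj}|\le B\Big(1+\sum_{i>j}\rho|A_{ti}|\Big).$$
Each row of $A$ has at most $n$ nonzero entries. Going through them from newest to oldest, we get
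$$\rho\sum_j|A_{tj}|\le(1+B)^n\le(2B)^n.\tag{12}$$

**Induction on memory.** Define the *width* of a time interval $I=\{a,\dots,b\}$ as $\max_{a\le\tau<b}|S_\tau\cap I|$, and as $0$ if $a=b$. We prove the following for $k=1,\dots,n$.

> **Claim $k$.** If $I$ has width at most $k$ and $j,t\in I$, then $|G_{tj}(\lambda)|\le B$ for complex $|\lambda|\le r_k$.

Paths between points of $I$ stay in $I$. If $I$ has width at most $1$, each of its points has at most one predecessor in $I$. So there is at most one path from $j$ to $t$, and $G_{tj}$ is a monomial. Claim 1 follows from $|G_{tj}(-\rho)|\le B$.

Now let $k\ge2$, assume Claim $k-1$, and let $I$ have width at most $k$.

*Step 1: cut $I$ into blocks.* Put $b_0=a$. Given $b_i<b$, let $b_{i+1}$ be the first $\tau\in(b_i,b]$ with $S_\tau\cap\{a,\dots,b_i\}=\emptyset$. If there is no such $\tau$, let $b_{i+1}=b$. The blocks are $I_0=\{a\}$ and $I_{i+1}=\{b_i+1,\dots,b_{i+1}\}$.

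For $b_i<\tau<b_{i+1}$, the set $S_\tau$ contains a point of an earlier block. Hence each block has width at most $k-1$. Discarded snapshots never return, so every edge within $I$ either stays in its block or enters the next one.

*Step 2: bound the diagonal blocks.* Let $G^{(i)}$ be the restriction of $G$ to $I_i\times I_i$, and put $r=r_{k-1}/(2n)$. Fix $t\in I_i$. At most $n^l$ points $j\in I_i$ have a shortest path to $t$ of length $l$. For these points, $G_{tj}$ is divisible by $\lambda^l$.

Claim $k-1$ and the Schwarz lemma give $|G_{tj}(\lambda)|\le B(2n)^{-l}$ for $|\lambda|\le r$. Summing over $l$, every absolute row sum of $G^{(i)}(\lambda)$ is at most $2B$ on that disc.

*Step 3: cross the cuts.* Let $j\in I_i$ and $t\in I_{i+\nu}$. The case $\nu=0$ is covered by Claim $k-1$, so let $\nu\ge1$. Write $A^{(i)}$ for the restriction of $A$ to $I_i\times I_{i-1}$. By Step 1, $G_{tj}$ is an entry of
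$$G^{(i+\nu)}\,(\lambda A^{(i+\nu)})\,G^{(i+\nu-1)}\cdots(\lambda A^{(i+1)})\,G^{(i)}.$$
It is therefore divisible by $\lambda^\nu$. By Step 2 and (12),
$$|G_{tj}(\lambda)|\le(2B)^{\nu+1+n\nu}\le e^{(\nu+1)\Lambda}\qquad(|\lambda|\le r).$$
By (11), Lemma 3 applies with $r'=r_k$. Together with (10), it yields
$$|G_{tj}(\lambda)|\le\tfrac13\big(1+\|G_{tj}\|_{\mu_k}\big)\le B\qquad(|\lambda|\le r_k).\tag{13}$$
This proves Claim $k$.

**Conclusion.** The interval $\{0,\dots,T\}$ has width at most $n$, and its first block is $\{0\}$. So (13) applies with $k=n$, $j=0$ and any $1\le t\le T$. Since $r_n=1$,
$$1=p_t(1)\le\tfrac13\big(1+\|p_t\|_{\mu_n}\big).$$
By (9), $\|\theta^t\|\ge\|p_t\|_{\mu_n}\ge2$. This is the first alternative. $\square$

## E Proof of Theorem 4 and Corollary 1

**The algorithm.** We nest Horner's rule. For each level $k=1,\dots,n-1$, choose a polynomial $h_k(\lambda)=\sum_{i<m}c_i\lambda^i$ with $m-1$ negative real roots and $h_k(1)=1$. Suppressing $k$ from the notation, put
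$$C_i=\sum_{l\ge i}c_l,\qquad s_i=C_{i+1}/C_i .$$
Note that $C_0=1$ and $s_{m-1}=0$. The $c_i$ are positive, and they are log-concave by Newton's inequalities. Hence $C_i/c_i$ is nonincreasing in $i$, and so is $s_i=1-c_i/C_i$.

The routine $\mathcal H_k(x)$ takes a mixture $x$ of stored snapshots and returns one new snapshot. As in (1), we identify each with its scaled mean.

- $\mathcal H_0(x)$ trains on $x$, deploys the resulting model, and returns its snapshot.
- $\mathcal H_k(x)$ computes $u_i=\mathcal H_{k-1}(x_i)$ for $i=m-1,\dots,0$, where $x_{m-1}=x$ and $x_i=(1-s_i)x+s_iu_{i+1}$. It returns $u_0$.

The algorithm sets $X_0=y_0$ and $X_{j+1}=\mathcal H_{n-1}(X_j)$. Each such call takes $P=m^{n-1}$ deployments. The algorithm stores $X_j$ and at most one snapshot per level, so it has memory $n$.

**Error analysis.** Work in one eigendirection of $J$, with eigenvalue $\lambda_0$ and sampling error of standard deviation $\sigma_0$. Define
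$$\lambda_k=\lambda_{k-1}h_k(\lambda_{k-1}),\qquad a_k=\sum_iC_i|\lambda_{k-1}|^i\ge1,\qquad\sigma_k=a_k\sigma_{k-1}.$$
We claim that $\|\mathcal H_k(x)-\lambda_kx\|_*\le\sigma_k$. This is clear for $k=0$. By induction, $u_i=\lambda_{k-1}x_i+\varepsilon_i$ with $\|\varepsilon_i\|_*\le\sigma_{k-1}$. Then $C_iu_i=\lambda_{k-1}(c_ix+C_{i+1}u_{i+1})+C_i\varepsilon_i$, and unrolling gives
$$u_0=\lambda_{k-1}h_k(\lambda_{k-1})\,x+\sum_iC_i\lambda_{k-1}^i\varepsilon_i.\tag{14}$$
This proves the claim.

The intermediate inputs satisfy
$$\|x_i\|_*\le\|x\|_*+\sigma_{k-1}+s_i|\lambda_{k-1}|\,\|x_{i+1}\|_* .$$
Since $s_i\cdots s_{i+l-1}\le s_0\cdots s_{l-1}=C_l$, it follows that $\|x_i\|_*\le a_k\|x\|_*+\sigma_k$.

Suppose now that
$$|\lambda_{n-1}|\le\tfrac12\qquad\text{and}\qquad a_1\cdots a_{n-1}\le K.\tag{15}$$
Then $\|X_j\|_*\le2^{-j}\rho|\theta^0|+2K\sigma_0$. Every model deployed during $\mathcal H_{n-1}(X_j)$ has norm at most $K\|X_j\|_*+(n-1)K^2\sigma_0$. The variances $\sigma_0^2$ sum to at most $1/N$ over the eigendirections, so Minkowski's inequality gives the theorem.

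It remains to verify (15). We use the bound
$$a_k=\sum_lc_l\sum_{i\le l}|\lambda_{k-1}|^i\le m\,h_k\big(\max\{1,|\lambda_{k-1}|\}\big).$$

**Choice (i).** Let $\mathsf T_m$ be the Chebyshev polynomial. Put $r=\rho/m^{2(k-1)}$ and define
$$\lambda h_k(\lambda)=\frac{\mathsf T_m(1+2\lambda/r)-1}{\mathsf T_m(1+2/r)-1}.$$
The roots of $h_k$ lie in $[-r,0)$. The denominator is at least $2m^2/r$, so this polynomial maps $[-r,0]$ into $[-r/m^2,0]$. Hence $|\lambda_{n-1}|\le\rho/m^{2n-2}\le1/2$. Also $h_k(r)\le\mathsf T_m(3)/(2m^2)\le6^m/(2m^2)$, so $a_k\le6^m$.

**Choice (ii).** Put $r=\rho/m^{k-1}$ and $h_k(\lambda)=\big(\frac{r+\lambda}{r+1}\big)^{m-1}$. For $0\le x\le r$,
$$0\le x\,h_k(-x)\le\min\{x,r/m\},\qquad h_k(x)h_k(-x)\le1,\qquad h_k(x)\le2^m.$$
So $|\lambda_k|$ is nonincreasing and $|\lambda_{n-1}|\le\rho/m^{n-1}\le1/2$. The levels fall into three groups:

- If $|\lambda_k|\ge1$, then $a_k\le m|\lambda_{k-1}|/|\lambda_k|$. These ratios telescope to at most $\rho$.
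- If $|\lambda_{k-1}|<1$, then $a_k\le m$.
- At most one level remains, and there $a_k\le m2^m$.

The product is at most $\rho\,2^mm^{n-1}$. This completes the proof of Theorem 4. $\square$

**Proof of Corollary 1.** In Theorem 4, take
$$\sqrt N=\lceil8(n+1)K^2\rceil,\qquad T=1+P\lceil\log_2(8\rho K)\rceil,\qquad R=4\rho K\sqrt T .$$
Then $\|\theta^T\|_*\le1/4$, and $\|\theta^t\|_*\le2\rho K$ for all $t$. Markov's inequality and a union bound show that the algorithm succeeds. Since $P\le K$, we get $\mathcal C_n(\rho)\le(n\rho K)^{O(1)}$. Conversely, Theorem 3 gives
$$\rho^{1/(2n-2)}\le31\,n^{3/2}\log\big(4\rho\sqrt n\,\mathcal C_n(\rho)\big).\tag{16}$$
Choice (i) and (16) prove (a).

For the upper bound in (b), use choice (ii) with $n-1=\lceil\log(2\rho)/\log\log\rho\rceil$. Then $m\le1+\log\rho$ and $m^{n-1}=\rho^{1+o(1)}$, so $K\le\rho^3$ for large $\rho$.

For the lower bound, suppose that $\mathcal C_n(\rho)\le\rho^c$. We may assume $n\le\log\rho$. The right side of (16) is then $O(\log^{5/2}\rho)$, which gives $n\ge(\frac15-o(1))\log\rho/\log\log\rho$. $\square$

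## F Proof of Theorem 5

**Contracting cycles.** A *cycle* is a finite schedule with fixed nonnegative weights. It starts from a model $x$ with empty memory and ends with a new model. For the quadratic loss and $g(\theta)=J\theta$, the new model is $p(J)x$ for some polynomial $p$. Call the cycle *contracting* if there is an $\eta<1$ such that $\|p(J)\|\le\eta$ whenever $\|J\|\le\rho$ and $J+J^\top\preceq0$.

For (a), take $b^n$ rounds of Odometer ARM. By (6), $\|p(J)Jx\|\le\eta\|Jx\|$ for all $x$. So $\|p(J)\|\le\eta$ for invertible $J$. The general case follows by applying this to $(1-\delta)J-\delta\rho I$ and letting $\delta\to0$.

For (b), deploy $x$, apply $\mathcal H_1$ to its snapshot, and train on the output. Use $h_1(\lambda)=\big(\frac{\rho^2+\lambda}{\rho^2+1}\big)^{m-1}$. This cycle has memory $2$. The identity (14) also holds for matrices, so $p(\lambda)=\lambda^2h_1(\lambda)$. Since $\|\rho^2I+J\|^2\le\rho^4+\rho^2$,
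$$\|p(J)\|\le\rho^2\left(\frac{\rho^2}{1+\rho^2}\right)^{(m-1)/2}.$$
This is below $1$ for large $m$.

It remains to show that any contracting cycle converges after a warm-up, which uses one more snapshot.

**A path of stable points.** Assumption 1 gives $\partial_\theta F\succeq\gamma I$. By Kantorovich–Rubinstein duality, it also gives $\|\partial_aF\|\le\epsilon\beta$. Assumption 2 with $\theta'=\theta+v$ reads
$$0\le\int_0^1v^\top\big[F(\theta+uv,\theta+v)-F(\theta+uv,\theta)\big]du=v^\top\partial_aF(\theta,\theta)v+o(\|v\|^2).$$
So the symmetric part of $\partial_aF(\theta,\theta)$ is positive semidefinite. For each $s\in[0,1]$, the map
$$\theta\mapsto(1-s)F(\theta,\theta^0)+sF(\theta,\theta)$$
is therefore $\gamma$-strongly monotone. It has a unique zero $\bar\theta_s$, which is continuous in $s$ by the implicit function theorem. The point $\bar\theta_0$ is one RRM step from $\theta^0$, and $\bar\theta_1=\theta_{PS}$.

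**Local contraction.** Run the cycle with each training mixture $D$ replaced by $(1-s)D(\theta^0)+sD$, and call the resulting map $\Phi_s$. Each round solves
$$(1-s)F(\theta,\theta^0)+s\sum_i\alpha_iF(\theta,\theta^i)=0 .$$
Hence $\Phi_s(\bar\theta_s)=\bar\theta_s$, and $\Phi_s(x)$ is continuously differentiable in $(s,x)$.

Let $H_s=(1-s)\partial_\theta F(\bar\theta_s,\theta^0)+s\,\partial_\theta F(\bar\theta_s,\bar\theta_s)$, and put
$$J_s=-s\,H_s^{-1/2}\,\partial_aF(\bar\theta_s,\bar\theta_s)\,H_s^{-1/2}.$$
Then $\|J_s\|\le\rho$ and $J_s+J_s^\top\preceq0$. Differentiating each round shows that the Jacobian of $\Phi_s$ at $\bar\theta_s$ is $H_s^{-1/2}p(J_s)H_s^{1/2}$. This has norm at most $\eta$ with respect to $\|x\|_s=\|H_s^{1/2}x\|$.

Fix $\eta'\in(\eta,1)$. By compactness, there is a $\delta>0$ such that for all $s\in[0,1]$,
$$\|x-\bar\theta_s\|_s\le\delta\quad\Longrightarrow\quad\|\Phi_s(x)-\bar\theta_s\|_s\le\eta'\|x-\bar\theta_s\|_s .$$

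**The warm-up.** By uniform continuity, for all large $M$ and all $|s-s'|\le1/M$,
$$\|x-\bar\theta_s\|_s\le\eta'\delta\quad\Longrightarrow\quad\|x-\bar\theta_{s'}\|_{s'}\le\delta .$$
Start at $\bar\theta_0$ and run the $j$-th cycle with $s=\min\{j/M,1\}$. By induction, each cycle starts within $\delta$ of $\bar\theta_s$ in the norm $\|\cdot\|_s$. From the $M$-th cycle on, each cycle shrinks the distance to $\theta_{PS}$ by a factor $\eta'$. The models within a cycle are locally Lipschitz functions of its starting point, so they also converge linearly. $\square$

## G Limitations

Memory here counts raw snapshots. Methods that also keep parameters or merged datasets, such as proximal RRM or gradient descent, are not covered by the lower bounds. As in Khorsandi et al., the dimension of the hard instances grows with the horizon.

The bounds match on symmetric linear instances. For nonlinear responses, the memory needed at polynomial cost lies between $\Omega(\log\rho/\log\log\rho)$ and $O(\log\rho)$, and we do not close this gap. The parameter space is unconstrained throughout. Finally, Theorem 5 assumes exact snapshots, and the length of its warm-up depends on the instance.
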